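\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Globally Stable Approximation of Every Simple Cycle via Forced Switching Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Globally Stable Approximation of Every Simple Cycle}
\institute{}
\maketitle

\begin{abstract}
This paper studies which periodic trajectories can be approximated arbitrarily well by the limit cycle of a continuous switching affine system with an additive scalar input and no extra states. Recent synthesis schemes combine a square wave input with a common quadratic Lyapunov function. This combination is shown to be rigid: whatever the partition, the only smooth simple planar cycles it approximates arbitrarily well are harmonically traversed ellipses. The main result is that the obstacle lies in the stability certificate alone. In every dimension $n\ge2$, every simple closed curve with prescribed timing is a uniform limit of globally stable limit cycles of switching affine systems driven by the square wave. For $n\ge4$, the model can be made incrementally exponentially stable for all inputs. One such model approximates any finite list of responses to nonconstant periodic inputs, provided that each response repeats with the least period of its input and that no input is a time shift of another. For the square wave, incremental stability is also achieved for $n=3$ if the cycle has a simple planar projection, whereas it is unattainable for some smooth simple cycles if $n=2$. The constructions use general polyhedral partitions, and no bound on the number of regions is given.
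\end{abstract}

\section{Introduction}
Many rhythms in biology and engineering are locked to a periodic stimulus, as circadian clocks are to the alternation of light and darkness. A model of such a rhythm should reproduce the observed waveform, and it should provably return to this waveform after a perturbation. The second demand is commonly met by requiring convergence or contraction \cite{demidovich,lohmiller,pavlov}, which implies that each periodic input produces one globally attracting periodic response \cite{russo}. Sufficient conditions for this behavior continue to be refined \cite{karafyllis}. Modeling from data, however, raises the inverse question: which waveforms remain possible once stability is required?

For switching or piecewise-affine systems, polygonal limit cycles in the plane were synthesized in \cite{kai}. Hanke, Liu, and Stursberg \cite{icinco,HLS} posed the problem in arbitrary dimension: given a limit cycle of a nonlinear system, find a switching affine system in the same state space whose response to a periodic input is globally stable and close to the given cycle. Their scheme uses a square wave and enforces the contractivity conditions of \cite{pavlov} within a non-convex optimization problem. They point out that feasibility is not guaranteed and that the stability constraints impair the fit. It is left open whether this loss is due to the partition, to the Lyapunov function, or to global stability itself.

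Known universality results do not settle this question. Fading memory models \cite{boyd,grigoryeva} need hidden states, in general the more the higher the accuracy, together with an output map. Rhythmic movement primitives \cite{ijspeert} add a phase oscillator. Deforming a simple stable model by a diffeomorphism \cite{neumann} preserves the dimension, but in general turns a constant input vector into a state-dependent one. This matters, since stability without input does not imply entrainment, and since additive inputs restrict the possible contraction metrics \cite{duvall}.

The present work provides the following answers.
\begin{enumerate}
\item With a square wave and a common quadratic Lyapunov function, a smooth cycle that lies in no hyperplane can be approximated arbitrarily well only if one of its affine images is a uniform circular motion (Theorem~\ref{thm:rigid}). For the Van der Pol cycle, e.g., no refinement of the partition removes the error.
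\item Global stability itself costs no accuracy. With the same input and the same dimension $n\ge2$, every simple cycle can be approximated, however twisted or knotted (Theorem~\ref{thm:global}). For general polyhedral partitions, this solves the approximation problem of \cite{icinco,HLS} for all limit cycles of autonomous ODEs.
\item For $n\ge4$, convergence for \emph{all} inputs costs no accuracy either, and one model fits any finite, consistent list of periodic experiments (Theorem~\ref{thm:incr}). For $n=3$ this is shown for the square wave and cycles with a simple planar projection (Theorem~\ref{thm:three}), and for $n=2$ it is false (Theorem~\ref{thm:two}). The general case $n=3$ remains open.
\end{enumerate}

Section~2 states the problem and three notions of stability. Section~3 derives the limits of contractive synthesis and illustrates them by two examples. Section~4 constructs globally stable limit cycles, Section~5 treats incremental stability, and Section~6 concludes the paper.

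\section{Problem Description}
Let $\R^n$, $n\ge2$, be partitioned into finitely many closed convex polyhedra $P_i$ with nonempty, disjoint interiors. The models under consideration are:
\begin{align}\label{eq:sys}
\dot x(t)=f(x(t))+Bu(t),\qquad f(x)=A_ix+b_i~\text{ for } x\in P_i .
\end{align}
Here $f$ is continuous, and hence globally Lipschitz, $B\in\R^n$ is constant, and the input $u$ is scalar, bounded, and measurable. Up to a sign, the input used in \cite{HLS} is the $T$-periodic square wave:
\begin{align}\label{eq:square}
q(t)=1~\text{ on }[0,\tau),\qquad q(t)=-1~\text{ on }[\tau,T),\qquad \tau:=T/2 .
\end{align}

A \emph{cycle} is a continuous $T$-periodic map $\gamma:\R\to\R^n$. It is \emph{simple} if it is injective on $[0,T)$. Any limit cycle of an autonomous ODE with unique solutions is simple, if $T$ is its least period. Errors are measured by $\|x-\gamma\|_\infty=\max_t|x(t)-\gamma(t)|$, which accounts for position and timing and bounds the error on any set of samples. Throughout, $|\cdot|$ is the Euclidean norm, $|x|_Q^2=x^\top Qx$, $\omega=2\pi/T$, and smooth means $C^\infty$. The symbol $C_c^\infty$ denotes smooth maps with compact support.

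\begin{definition}[Global Stability]
For a given $T$-periodic input, a $T$-periodic solution $x^*$ of \eqref{eq:sys} is a \emph{globally stable limit cycle} if it is Lyapunov stable and $|x(t)-x^*(t)|\to0$ exponentially for every solution $x$. \hfill$\Box$
\end{definition}

\begin{definition}[Incremental Stability]
System \eqref{eq:sys} is \emph{incrementally stable} if constants $C,\lambda>0$ exist such that, for every input, any two solutions satisfy $|x(t)-\tilde x(t)|\le Ce^{-\lambda t}|x(0)-\tilde x(0)|$ for all $t\ge0$. \hfill$\Box$
\end{definition}

\begin{definition}[Contractivity \cite{pavlov,HLS}]
System \eqref{eq:sys} is \emph{contractive} if a matrix $Q\succ0$ exists with $A_i^\top Q+QA_i\prec0$ for all $i$. \hfill$\Box$
\end{definition}

For a contractive system, splitting the segment from $x$ to $\tilde x$ at the switching boundaries shows that, for some $\lambda>0$:
\begin{align}\label{eq:mono}
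(x-\tilde x)^\top Q\,(f(x)-f(\tilde x))\le-\lambda|x-\tilde x|_Q^2 .
\end{align}
Contractivity thus implies incremental stability. The latter yields a globally stable limit cycle for every periodic input, since an iterate of the period map is a contraction. For each of the three notions, the problem is to decide which cycles $\gamma$ are uniform limits of such limit cycles. The partition and all parameters may depend on the required accuracy, while $n$ and the input are fixed.

\section{Limits of Synthesis with a Common Lyapunov Function}
\subsection{Rigidity of Contractive Models}
It is classical that autonomous nonexpansive flows act isometrically on their limit sets \cite{dafermos}, and that curves with shift-invariant chord lengths are screw lines \cite{vonneumann}. The next theorem shows that a square wave does not overcome this rigidity if the target is smooth, even if $B$ grows and $Q$ degenerates as the accuracy increases.

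\begin{theorem}\label{thm:rigid}
Let $\gamma$ be a smooth cycle that is contained in no affine hyperplane. If $\gamma$ is a uniform limit of limit cycles of contractive systems \eqref{eq:sys} with $u=q$, then $M\in\R^{2\times n}$, $m\in\R^2$, and an integer $j\ge1$ exist such that:
\begin{align}\label{eq:harm}
M\gamma(t)+m=(\cos j\omega t,\ \sin j\omega t)^\top .
\end{align}
A smooth simple cycle in $\R^2$ is such a limit if and only if it has the form $\gamma(t)=a_0+a_1\cos\omega t+a_2\sin\omega t$. \hfill$\Box$
\end{theorem}

\begin{proof}
Let $x_k\to\gamma$ be the limit cycles, with Lyapunov matrices normalized to $\|Q_k\|=1$. Along a subsequence, $Q_k\to Q\succeq0$ with $Q\ne0$. The curve $y:=Q^{1/2}\gamma$ is nonconstant, since $\gamma$ lies in no hyperplane. By \eqref{eq:mono}, $|x_k(t+h)-x_k(t)|_{Q_k}$ is nonincreasing in $t$ as long as $[t,t+h]$ stays within one half period. This property passes to the limit. Hence $D(t,h):=|y(t+h)-y(t)|^2$ satisfies:
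\begin{align}\label{eq:chord}
\partial_tD(t,h)\le0\quad\text{for } t\notin\tau\mathbb Z\text{ and all sufficiently small } h>0 .
\end{align}

For $a,b\ge1$ let $g_{a,b}:=(y^{(a)})^\top y^{(b)}$, so that $\dot g_{a,b}=g_{a+1,b}+g_{a,b+1}$. It is shown by induction that all these functions are constant. Assume this for $a+b\le2k-1$, which is void for $k=1$. Differentiation then gives $g_{a,b}=(-1)^{a-k}g_{k,k}$ for $a+b=2k$. By Taylor expansion:
\begin{align*}
\partial_tD(t,h)&=\sum_{a+b\le2k}\frac{\dot g_{a,b}(t)}{a!\,b!}h^{a+b}+O(h^{2k+1})
=\kappa_k\,\dot g_{k,k}(t)\,h^{2k}+O(h^{2k+1}),\\
\kappa_k&=\sum_{a=1}^{2k-1}\frac{(-1)^{a-k}}{a!\,(2k-a)!}=\frac{2(-1)^{k+1}}{(2k)!}\ne0 .
\end{align*}
From \eqref{eq:chord} and continuity, $\kappa_k\dot g_{k,k}\le0$ holds everywhere. Since $g_{k,k}$ is periodic, it is constant, and so are all $g_{a,b}$ with $a+b=2k$. Differentiating these shows that each $g_{a,b}$ with $a+b=2k+1$ equals $\pm g_{k+1,k}=\pm\frac12\dot g_{k,k}=0$. This completes the induction.

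Let $d\ge1$ be maximal such that $\dot y,\ldots,y^{(d)}$ are linearly independent. As the Gram matrices are constant, $d$ does not depend on $t$, and $y^{(d+1)}$ is a combination of these vectors with constant coefficients. Thus $\dot y$ is a periodic solution with zero mean of a linear time-invariant ODE of order $d$, and:
\begin{align*}
y(t)=y_0+\sum_{l=1}^{p}\big(v_l\cos j_l\omega t+v_l'\sin j_l\omega t\big)
\end{align*}
with distinct integers $j_l\ge1$ and $2p\le d$. The $2p$ vectors $v_l,v_l'$ span a space containing $d$ independent derivatives of $y$, so they are linearly independent. Applying the functionals dual to $v_1,v_1'$ yields \eqref{eq:harm}.

A simple planar cycle lies in no line. For such a cycle, $M$ is invertible and $j=1$, which gives the stated form. For the converse, an affine change of coordinates reduces $\gamma$ to $e^{\mathrm i\omega t}\in\mathbb C$. The Fourier coefficients of $q$ satisfy $q_1\neq0$ and $q_l=O(1/|l|)$. For $\eta>0$, the system $\dot z=(\mathrm i\omega-\eta)z+\eta\,q(t)/q_1$ is contractive. Its limit cycle has the coefficients $\eta q_l/\big(q_1(\eta+\mathrm i(l-1)\omega)\big)$, and therefore equals $e^{\mathrm i\omega t}+O(\eta)$ uniformly. \hfill$\Box$
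\end{proof}

\begin{remark}
Among smooth simple planar cycles, contractive switching thus achieves arbitrary accuracy only where a single affine system already does. The proof of necessity uses nothing but \eqref{eq:mono} and the fact that the input is constant between finitely many fixed instants. Additional channels with inputs of this type do not help. \hfill$\Box$
\end{remark}

\subsection{Examples in 2D}\label{sec:examples}
Consider first the Van der Pol equation $\ddot x-\mu(1-x^2)\dot x+x=0$ with $\mu>0$. Its limit cycle $(x,\dot x)$ is smooth and simple. It is not harmonic, since the term $\mu x^2\dot x$ would then produce an unbalanced third harmonic. By Theorem~\ref{thm:rigid}, the errors of all planar contractive models with $u=q$ have a common positive lower bound.

Such a bound can be large, and it can be visible in four samples. Let $\gamma=(\cos\vartheta,\sin\vartheta)^\top$ traverse the unit circle with a smooth increasing angle $\vartheta(t)$ that takes the values $0$, $0.2$, $0.2+\frac\pi2$, $0.2+\pi$ at the times $0$, $\frac T6$, $\frac T3$, $\frac T2$. Let a solution $x$ of a planar contractive model with $u=q$ have errors of at most $\varepsilon$ at these times, and let $d_1,d_2,d_3$ be its successive increments. Scale $Q$ such that its largest eigenvalue is $1$, with unit eigenvector $v$. For $l=2,3$, \eqref{eq:mono} gives:
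\begin{align*}
|v^\top d_l|\le|d_l|_Q\le|d_1|_Q\le0.2+2\varepsilon .
\end{align*}
The second and third increments of $\gamma$ are orthogonal and of length $\sqrt2$, so $|v^\top d_l|\ge1-2\varepsilon$ holds for $l=2$ or $l=3$. Hence $\varepsilon\ge0.2$, i.e., the error is at least one fifth of the radius for any number of regions.

\section{Synthesis of Globally Stable Limit Cycles}
The models of this and the next section are first built as smooth systems in suitable coordinates. The partition is chosen last.

\subsection{Partition of the State Space}
Let $\sat_L$ clip each coordinate to $[-L,L]$. A smooth vector field is called \emph{admissible} if it has the form $f(x)=Ax+g(x)$ with $g=g\circ\sat_L$ for some $L>0$.

\begin{lemma}\label{lem:pwa}
Let $f$ be admissible, and let $\Phi$ be a diffeomorphism of $\R^n$ for which $D\Phi$, $(D\Phi)^{-1}$, and $D^2\Phi$ are bounded. For every $\eta>0$, a continuous piecewise-affine $\tilde f$ with finitely many regions exists such that the vector field $\tilde f-f$, written in the coordinates $\xi=\Phi(x)$, has supremum norm and Lipschitz constant at most $\eta$. \hfill$\Box$
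\end{lemma}

\begin{proof}
Divide $[-L,L]^n$ into small cubes, and divide each of these into $n!$ simplices by ordering the coordinates. Let $\hat g$ interpolate $g$ affinely on the simplices. Each partial derivative of $\hat g$ on a simplex is a difference quotient of $g$ along one of its edges. The supremum norm and the Lipschitz constant of $\hat g-g$ therefore tend to zero with the mesh size. For $\tilde f(x):=Ax+\hat g(\sat_Lx)$, the same holds for $\tilde f-f=(\hat g-g)\circ\sat_L$. By the bounds on $\Phi$, it also holds for $\big(D\Phi\,(\tilde f-f)\big)\circ\Phi^{-1}$. \hfill$\Box$
\end{proof}

\subsection{Construction of the Coordinates}
The next lemma straightens an arbitrary field of directions along an arc. It is an elementary relative of the compression theorem \cite{rourke}. The proof uses the disc theorem \cite{palais}, \cite[Ch.~8]{hirsch}: any two orientation-preserving smooth embeddings of the closed $n$-ball into $\R^n$ differ by a diffeomorphism of $\R^n$ which is the identity outside a compact set.

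\begin{lemma}\label{lem:comb}
Let $c:[s_0,s_1]\to\R^n$ be a smooth embedded arc, let $v:[s_0,s_1]\to\R^n\setminus\{0\}$ be smooth with $v(s_1)=\dot c(s_1)$, and let $e$ be a unit vector. Then a diffeomorphism $\Phi$ of $\R^n$ exists which is the identity outside a compact set and satisfies:
\begin{itemize}
\item $D\Phi(c(s))\,v(s)$ is a positive multiple of $e$ for all $s$,
\item $\Phi(c(s_1))=0$, and $e^\top\Phi(c(s))<0$ for $s<s_1$. \hfill$\Box$
\end{itemize}
\end{lemma}

\begin{proof}
Choose a smooth path of rotations $G(s)$ with $G(s)v(s)=|v(s)|e$. For $\mu>0$, define:
\begin{align*}
d(s):=G(s)\dot c(s),\qquad a(s):=-\int_s^{s_1}\exp(\mu t)\,d(t)\,\mathrm dt .
\end{align*}
Since $d$ never vanishes, numbers $h,\kappa>0$ exist with $d(s')^\top d(t)\ge\kappa$ for $|t-s'|\le2h$. For large $\mu$, it follows that:
\begin{align}\label{eq:inj}
d(s')^\top\big(a(s')-a(s)\big)>0\quad\text{for all } s<s' .
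\end{align}
Indeed, this is immediate for $s'-s\le2h$. Otherwise, the left side is at least $\exp(\mu(s'-2h))\big(\kappa h\exp(\mu h)-(s_1-s_0)\max|d|^2\big)$. Thus $a$ is an embedded arc. As $d(s_1)=|v(s_1)|e$, the case $s'=s_1$ of \eqref{eq:inj} gives $e^\top a(s)<0$ for $s<s_1$.

Extend the data slightly beyond both ends, and define near the arc:
\begin{align*}
\Phi(c(s)+\nu):=a(s)+\exp(\mu s)G(s)\nu\quad\text{for small } \nu\perp\dot c(s).
\end{align*}
This map is injective on the arc and has the derivative $\exp(\mu s)G(s)$ at $c(s)$. It is therefore an orientation-preserving embedding of a thin smooth $n$-ball around the arc, and it has the two listed properties. The disc theorem extends it to $\R^n$. \hfill$\Box$
\end{proof}

\subsection{Construction of the Dynamics}
The square wave alternates between the fields $F_\pm=f\pm B$. The field $F_+$ is designed as a funnel: within half a period, it takes a large ball into a tiny neighborhood of one point $p$, and the first half of the cycle is one of its trajectories. The field $F_-$ only has to carry $p$ along the second half. The two tasks are coupled through $F_+-F_-=2B$, so for large $B$ the field $F_+$ points almost in the direction of $B$ on the second half. Lemma~\ref{lem:comb} supplies a funnel for which this direction points inward.

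\begin{theorem}\label{thm:global}
Let $n\ge2$, let $\gamma$ be a cycle in $\R^n$ which is simple if $n=2$, and let $\varepsilon>0$. Then a system \eqref{eq:sys} in $\R^n$ exists which has, for $u=q$, a globally stable limit cycle $x^*$ with $\|x^*-\gamma\|_\infty<\varepsilon$. \hfill$\Box$
\end{theorem}

\begin{proof}
\underline{Step 1: Curve and coordinates.} Smooth embedded cycles are dense among all cycles for $n\ge3$ (by general position), and among the simple cycles for $n=2$ (by the classical smooth approximation of Jordan curves). Fix a unit vector $e$. Straightening such a cycle within two small balls gives a smooth embedded cycle $c$ with $\|c-\gamma\|_\infty<\varepsilon/2$ and a number $\delta\in(0,\tau/10)$ such that:
\begin{align}
&\dot c(t)=e~\text{ for }|t|\le4\delta,\qquad \dot c(t)=-e~\text{ for }|t-\tau|\le4\delta,\notag\\
&|c(t)-c(s)|\le\varepsilon/4~\text{ for }|t-s|\le4\delta.\label{eq:modulus}
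\end{align}
Apply Lemma~\ref{lem:comb} to $c$ on $[\tau+\delta,T+\tau]$, with $v(s)=e$ for $s\le T$ and $v(s)=\dot c(s)$ for $s\ge T$. Write $\xi=\Phi(x)$, $r(x)=|\Phi(x)|$, and $p=c(\tau)=\Phi^{-1}(0)$. The lemma yields:
\begin{align*}
&c([\tau+\delta,T+4\delta])\subset W:=\{x\ne p \mid Dr(x)\,e<0\},\\
&\Phi(c(t))=-\varrho(t)e~\text{ for } t\in[0,\tau],\quad\text{where }\dot\varrho<0,~\varrho(\tau)=0 .
\end{align*}

\underline{Step 2: Vector field.} Let $\chi_0:\R\to[0,1]$ be smooth and $T$-periodic. Within $[\tau,T+\tau]$, let it be positive exactly on $(\tau+\delta,T+3\delta)$, and equal to $1$ exactly on $[\tau+2\delta,T+\frac52\delta]$. For $x$ near the curve, let $s(x)$ be the parameter of the nearest point of $c$. Multiplying $\chi_0(s(x))$ by a narrow cutoff gives $\chi\in C_c^\infty(\R^n,[0,1])$, such that $\supp\chi$ lies in the open set $W$ and $\chi=\chi_0\circ s$ near the curve. Let $Y$ be a smooth vector field with $Y(c(t))=\dot c(t)$ for all $t$.

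Choose $R$ such that $\{r<R\}$ contains the curve and $\supp\chi$. Then choose a smooth function $\sigma>0$ on $[0,R]$, equal to a constant $\sigma_0$ near $0$, with:
\begin{align}\label{eq:time}
\sigma(\varrho(t))=-\dot\varrho(t)~\text{ for } t\in[\delta,\tau-\delta],\qquad\int_0^R\frac{\mathrm dr}{\sigma(r)}<\tau-\delta .
\end{align}
This is possible, since the prescribed part contributes $\tau-2\delta$ to the integral and $\sigma$ may be large elsewhere. Let $S$ be smooth and nondecreasing, with $S(r)=r$ for $r\le\frac12$ and $S(r)=1$ for $r\ge1$. For a large parameter $K$, let $X$ be the smooth vector field that reads in the coordinates $\xi$:
\begin{align*}
\dot\xi=-\sigma(|\xi|)\,S(K|\xi|)\,\xi/|\xi| .
\end{align*}
On $\{r\le R\}$ it is bounded independently of $K$. For large $K$, it satisfies $X(c(t))=\dot c(t)$ on $[\delta,\tau-\delta]$. With $B:=be$, $b>0$, and $f:=(1-\chi)(X-B)+\chi(Y+B)$, the two fields are:
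\begin{align}\label{eq:fields}
F_+=(1-\chi)X+\chi\,(Y+2be),\qquad F_-=(1-\chi)(X-2be)+\chi Y .
\end{align}
Since $\supp\chi$ is a compact subset of $W$, the inequality $Dr\,(Y+2be-X)\le0$ holds there for all large $b$, independently of $K$. Consequently:
\begin{align}\label{eq:funnel}
\dot r\le-\sigma(r)S(Kr)\quad\text{along } F_+ .
\end{align}

\underline{Step 3: Accuracy.} It is claimed that a number $m_0$ exists such that, for $b,K\ge m_0$, each solution with $r(x(\tau))\le1/m_0$ satisfies:
\begin{align}\label{eq:track}
r(x(t))<R\quad\text{and}\quad|x(t)-c(t)|\le\varepsilon/3\qquad\text{for } t\in[\tau,T+\tau].
\end{align}
It suffices to verify this eventually along any sequence with $b,K\to\infty$ and $x(\tau)\to p$. The solution passes through four phases.

(a) In a fixed thin cylinder around the segment $c([\tau-\delta,\tau+2\delta])$, one has $s(x)=\tau-e^\top(x-p)$, $\chi=\chi_0(s)$, and $e^\top Y\le-\frac12$. For large $b$, \eqref{eq:fields} gives $\dot s\ge b(1-\chi_0(s))+\chi_0(s)/2$ along $F_-$. The time spent in the cylinder is thus at most:
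\begin{align*}
\int_{\tau-\delta}^{\tau+2\delta}\frac{\mathrm ds}{b(1-\chi_0(s))+\chi_0(s)/2}.
\end{align*}
This tends to zero by dominated convergence, as $\chi_0<1$ on $[\tau-\delta,\tau+2\delta)$. The velocity orthogonal to $e$ is bounded independently of $b$ and $K$. Hence the solution leaves the cylinder through the face $s=\tau+2\delta$, at the point $c(\tau+2\delta)+o(1)$ and at the time $\tau+o(1)$.

(b) The trajectory of $Y$ from this point equals $c(t+2\delta)+o(1)$ up to $t=T$. Along it, $s$ increases and stays in $[\tau+2\delta,T+\frac52\delta]$. There $\chi=1$ and $F_-=Y$, so this trajectory is $x(t)$.

(c) At $t=T$ the field switches to $F_+$, and $x(T)=c(T+2\delta)+o(1)$. In a fixed thin cylinder around $c([T+\delta,T+3\delta])$ one has $e^\top X\ge\frac12$, and thus $\dot s\ge(1-\chi_0(s))/2+b\chi_0(s)$. Since $\chi_0>0$ on $[T+\delta,T+3\delta)$, the argument of (a) applies. The solution reaches $s=T+3\delta$ at the point $c(T+3\delta)+o(1)$ and at the time $T+o(1)$.

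(d) In the coordinates $\xi$, the trajectory of $X$ from this point runs along a ray toward the origin. It therefore stays within $o(1)$ of the arc $c([3\delta,\tau])$. Since $s$ increases near the initial point, $\chi=0$ and $F_+=X$ hold along it, so this trajectory is $x(t)$. By \eqref{eq:time}, $x(t)=c(t+3\delta)+o(1)$ for $t\le T+\tau-4\delta$. Afterwards, $x(t)$ stays within $o(1)$ of $c([\tau-\delta,\tau])$.

In all four phases, \eqref{eq:modulus} gives $|x(t)-c(t)|\le\varepsilon/4+o(1)$, and the distance to the curve tends to zero. This proves \eqref{eq:track}. From now on, $b\ge m_0$ is fixed such that \eqref{eq:funnel} holds.

\underline{Step 4: Contraction over one period.} Extend $\sigma$ smoothly and positively to $[0,\infty)$ such that:
\begin{align*}
\int_0^{R+1}\frac{\mathrm dr}{\sigma(r)}<\tau-\delta,\qquad \sigma(r)=kr~\text{ for } r\ge R+1,\qquad k\ge1+2b\sup\|D\Phi\| .
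\end{align*}
Then \eqref{eq:funnel} holds on $\R^n$, and $\dot r\le-1$ holds for both fields if $r\ge R+1$. The ball $\mathcal D:=\{|\xi|\le R+1\}$ is thus forward invariant, and every solution enters it. Moreover, $f(x)=-kx-B$ outside a compact set, so $f$ is admissible.

Fix a ball around $\xi=0$ on which $\sigma=\sigma_0$ and $\chi=0$. For large $K$, the fields depend on $K$ only within this ball. There, the Jacobian of $X$ in the coordinates $\xi$ is symmetric, with the nonpositive eigenvalues $-\sigma_0KS'(Kr)$ and $-\sigma_0S(Kr)/r$. Hence a number $\Lambda\ge0$, \emph{independent of $K$}, bounds from above the symmetric parts of the Jacobians of $F_\pm$ on $\mathcal D$ in these coordinates. On $\{|\xi|\le\frac1{2K}\}$, the field $F_+$ equals $-\sigma_0K\xi$. By \eqref{eq:funnel}, it takes $\mathcal D$ into $\{|\xi|\le\frac1{4K}\}$ within the time:
\begin{align*}
\int_0^{R+1}\frac{\mathrm dr}{\sigma(r)}+\frac1{\sigma_0K}\int_{1/4}^1\frac{\mathrm dr}{S(r)} .
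\end{align*}
Fix $K\ge m_0$ so large that this time is below $\tau-\delta$ and that:
\begin{align*}
\rho:=\exp\big((\Lambda+1)T-\sigma_0K\delta\big)<1 .
\end{align*}

\underline{Step 5: Partition.} Replace $f$ by $\tilde f$ from Lemma~\ref{lem:pwa}, with $\eta\le\frac12$. The ball $\mathcal D$ is still forward invariant and entered by all solutions. For small $\eta$, Gronwall's inequality gives two further properties. First, all solutions starting in $\mathcal D$ at $t=0$ lie in $\{|\xi|\le\frac1{2K}\}$ during $[\tau-\delta,\tau]$. Second, by \eqref{eq:track}, they satisfy $|x(t)-c(t)|<\varepsilon/2$ on $[\tau,T+\tau]$.

Both balls are convex in the coordinates $\xi$. The distance $|\xi-\tilde\xi|$ of two such solutions therefore has an exponential growth rate of at most $\Lambda+1$ at all times, and of at most $1-\sigma_0K$ during $[\tau-\delta,\tau]$. The period map is thus a contraction of $\mathcal D$ with factor $\rho$. Its fixed point lies in the interior of $\mathcal D$ and defines a globally stable limit cycle $x^*$ with $\|x^*-c\|_\infty<\varepsilon/2$. \hfill$\Box$
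\end{proof}

\begin{remark}
Theorem~\ref{thm:global} covers both examples of Section~\ref{sec:examples}. Its assumption for $n=2$ cannot be omitted. Let a smooth planar $\gamma$ cross itself transversally at times $t_1,t_2\in(0,\tau)$. Any close solution $x$ then satisfies $x(t_1')=x(t_2')$ at nearby times. Since the input is constant, $x(t_1'+h)=x(t_2'+h)$ follows for $h$ in a fixed interval $[0,h_0]$. In the limit, this contradicts transversality. \hfill$\Box$
\end{remark}

\section{Synthesis with Guaranteed Incremental Stability}
Theorem~\ref{thm:global} guarantees stability for the nominal input only. This section recovers convergence for all inputs, which is the main benefit of contractivity, and it admits several experiments at once.

Let $u_1,\ldots,u_m$ be nonconstant periodic inputs with least periods $T_1,\ldots,T_m$, none of which is a time shift of another. Inputs that agree almost everywhere (a.e.) are identified. Let the targets $\gamma_i:\R\to\R^n$ be continuous and $T_i$-periodic. These requirements reflect time invariance: the limit cycle of an incrementally stable system inherits each period of the input, and it shifts with the input.

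Denote by $\Theta$ the disjoint union of the circles $\R/T_i\mathbb Z$. The inputs and targets then form two functions $u$ and $\gamma$ of the \emph{phase} $\theta\in\Theta$. For $\alpha>0$ and a bounded function $g$ on $\Theta$, the periodic solution of $\dot z=\alpha(g-z)$ is:
\begin{align*}
H_\alpha g(\theta)=\alpha\int_0^\infty e^{-\alpha s}g(\theta-s)\,\mathrm ds .
\end{align*}
If $g$ is continuous, then $H_\alpha g\to g$ uniformly as $\alpha\to\infty$.

\subsection{Encoding of the Phase}
As in \cite{boyd,takens}, the phase is recovered from the past of the input. An embedding of $\Theta$ is not needed, however, because a subsequent filter ignores sets of small measure. Injectivity a.e. suffices, and two states achieve it.

\begin{lemma}\label{lem:code}
Let $\theta_1,\ldots,\theta_N\in\Theta$ be distinct. Then $\alpha>0$ exists such that $w=H_\alpha u$ has the following property. For any $d_1,\ldots,d_N\in\R$ and $\eta>0$, there are $\beta>0$ and $h\in C_c^\infty(\R)$ such that $z=H_\beta(h\circ w)$ satisfies $|z(\theta_j)-d_j|<\eta$ for all $j$, and $(w,z)$ is injective on a subset of $\Theta$ of full measure. \hfill$\Box$
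\end{lemma}

\begin{proof}
Call $s\mapsto u(\theta-s)$, $s\ge0$, the past of $u$ at $\theta$. Two periodic functions that agree on a half-line agree on $\R$. By the assumptions, distinct phases thus have distinct pasts, and no past is constant. The Laplace transform of a nonzero bounded function is analytic on $(0,\infty)$ and not identically zero. For fixed $\theta\ne\theta'$, both $H_\alpha u(\theta)\ne H_\alpha u(\theta')$ and $H_\alpha u(\theta)\ne u(\theta)$ therefore hold for all but countably many $\alpha$. By Fubini's theorem, $\alpha$ can be chosen such that the values $w(\theta_j)$ are distinct and $\dot w=\alpha(u-w)\ne0$ a.e.

Since $w$ is Lipschitz, the area formula \cite{evans} holds for measurable $E\subseteq\Theta$:
\begin{align*}
\int_E|\dot w|\,\mathrm d\theta=\int_\R\#\big(E\cap w^{-1}(a)\big)\,\mathrm da .
\end{align*}
It shows that almost all values of $w$ have finite level sets and, as $\dot w\neq0$ a.e., that preimages of null sets are null. Hence, for a.e. $\theta$, only finitely many $\theta'$ satisfy $w(\theta')=w(\theta)$.

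Choose $h_0,h_1\in C_c^\infty(\R)$ with $h_0(w(\theta_j))=d_j$ and $h_1\circ w=w$. For $h=h_0+\kappa h_1$, one has $z=H_\beta(h_0\circ w)+\kappa H_\beta w$. The bounds at the $\theta_j$ then hold for all large $\beta$ and small $|\kappa|$.

Since $u=w+\dot w/\alpha$, distinct phases also have distinct pasts of $w$. For fixed $\theta\ne\theta'$, it follows that $H_\beta w(\theta)\ne H_\beta w(\theta')$ for all but countably many $\beta$, and thus $z(\theta)\ne z(\theta')$ for a.e. $(\beta,\kappa)$. Consider the set of triples $(\theta,\beta,\kappa)$ for which some $\theta'\ne\theta$ has the same value of $(w,z)$. It is a countable union of compact sets, and its section at a.e. $\theta$ is a finite union of null sets. By Fubini's theorem, its section at a.e. $(\beta,\kappa)$ is null. \hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:follow}
For a continuous $c:\Theta\to\R^l$ and $\varepsilon>0$, a number $\eta>0$ exists with the following property. If a continuous $v:\Theta\to\R^k$ is injective outside a set of measure less than $\eta$, then $\|H_1(g\circ v)-c\|_\infty<\varepsilon$ for some $g\in C_c^\infty(\R^k,\R^l)$. \hfill$\Box$
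\end{lemma}

\begin{proof}
By approximation, $c$ may be assumed smooth, so that $c=H_1G$ with $G=c+\dot c$. Choose a compact set $E$ on which $v$ is injective and whose complement has measure less than $\eta$. The map $G\circ(v|_E)^{-1}$ is continuous on $v(E)$. Tietze extension and smoothing give $g\in C_c^\infty$ with $|g|\le\|G\|_\infty$ and $|g\circ v-G|\le\eta$ on $E$. On the $i$-th circle, the kernel of $H_1$ has integral $1$ and is bounded by $1/(1-e^{-T_i})$. The error is thus at most $\eta+2\eta\|G\|_\infty/(1-e^{-\min_iT_i})$. \hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:shear}
Let $c:\Theta\to\R^l$ and $d:\Theta\to\R$ be continuous, with $|d(\theta)-d(\theta')|<\eta$ whenever $c(\theta)=c(\theta')$. Then $\|\varphi\circ c-d\|_\infty<\eta$ for some $\varphi\in C_c^\infty(\R^l)$. \hfill$\Box$
\end{lemma}

\begin{proof}
By compactness, each point $c(\theta')$ has a neighborhood $U$ such that $|d(\theta)-d(\theta')|<\eta$ whenever $c(\theta)\in U$. Cover $c(\Theta)$ by finitely many of these, and combine the constants $d(\theta')$ by a subordinate partition of unity. \hfill$\Box$
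\end{proof}

\subsection{Synthesis in Four or More Dimensions}
Two states now encode the phase, and the other $n-2$ follow the target. Two shears then move the encoding states onto the target as well. They commute with translations along $B$, so the input vector stays constant.

\begin{theorem}\label{thm:incr}
Let $n\ge4$ and $\varepsilon>0$. Let $u_1,\ldots,u_m$ be bounded, measurable, nonconstant periodic inputs with least periods $T_i$, none a time shift of another, and let $\gamma_i:\R\to\R^n$ be continuous and $T_i$-periodic. Then an incrementally stable system \eqref{eq:sys} in $\R^n$ exists whose limit cycle $x_i^*$ for the input $u_i$ satisfies $\|x_i^*-\gamma_i\|_\infty<\varepsilon$ for every $i$. \hfill$\Box$
\end{theorem}

\begin{proof}
Write $x=(x_1,x_2,x_3)\in\R\times\R\times\R^{n-2}$. Choose a piecewise linear map $c=(c_1,c_2,c_3)$ on $\Theta$ with $\|c-\gamma\|_\infty<\varepsilon/3$ and with vertices in general position. As $n-1\ge3$, the map $(c_2,c_3)$ is injective. As $n-2\ge2$, only finitely many phases $\theta_1,\ldots,\theta_N$ share their value of $c_3$ with another phase. The following choices are made in order:
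\begin{enumerate}
\item Take $\alpha$ and $w$ from Lemma~\ref{lem:code}.
\item By Lemma~\ref{lem:shear}, take $\varphi_1$ with $\|w+\varphi_1(c_2,c_3)-c_1\|_\infty<\varepsilon/6$. Let $\ell\ge1$ be a Lipschitz constant of $\varphi_1$, and let $\eta:=\varepsilon/(24\ell)$.
\item Take $\beta$, $h$, and $z$ from Lemma~\ref{lem:code} for $d_j=c_2(\theta_j)$. Since $|c_2-z|<\eta$ at all $\theta_j$, Lemma~\ref{lem:shear} gives $\varphi_2$ with $\|z+\varphi_2(c_3)-c_2\|_\infty<2\eta$.
\item By Lemma~\ref{lem:follow}, take $g$ such that $y=H_1(g(w,z))$ satisfies $\|y-c_3\|_\infty<\eta$ and $\|\varphi_2(y)-\varphi_2(c_3)\|_\infty<\eta$.
\end{enumerate}
On the $i$-th circle, $(w,z,y)$ is the periodic solution for $u=u_i$ of the cascade:
\begin{align}\label{eq:cascade}
\dot w=\alpha(u-w),\qquad\dot z=\beta(h(w)-z),\qquad\dot y=g(w,z)-y .
\end{align}
Introduce the state $x$ by:
\begin{align*}
(w,z,y)=\Phi(x):=\big(x_1-\varphi_1(x_2,x_3),\ x_2-\varphi_2(x_3),\ x_3\big).
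\end{align*}
This diffeomorphism meets the assumptions of Lemma~\ref{lem:pwa}. Along the periodic solutions, one has $|x_3-c_3|<\eta$, $|x_2-c_2|<3\eta$, and $|x_1-c_1|<\varepsilon/6+4\ell\eta$. Hence $\|x-c\|_\infty<\varepsilon/2$.

In the state $x$, the cascade reads $\dot x=f(x)+Bu$ with the constant vector $B=(\alpha,0,\ldots,0)^\top$ and:
\begin{align*}
f_3&=-x_3+g(w,z),\\
f_2&=-\beta x_2+\beta\varphi_2(x_3)+\beta h(w)+D\varphi_2(x_3)\,f_3,\\
f_1&=-\alpha x_1+\alpha\varphi_1(x_2,x_3)+D\varphi_1(x_2,x_3)\,(f_2,f_3).
\end{align*}
If $|x_1|$ is large, then $h$ and $g$ vanish. If $|x_2|$ is large, then $\varphi_1$ and $g$ vanish. If an entry of $x_3$ is large in modulus, then $\varphi_1$ and $\varphi_2$ vanish. In each case, $f(x)+\diag(\alpha,\beta,I)x$ does not depend on the large coordinate, so $f$ is admissible.

The Jacobian of \eqref{eq:cascade} is bounded and block lower triangular, with diagonal blocks $-\alpha$, $-\beta$, $-I$. For $Q=\diag(1,\nu^2,\nu^4I)$ with small $\nu>0$, the vector field of \eqref{eq:cascade} therefore satisfies \eqref{eq:mono} with some rate $2\lambda>0$. Replace $f$ by a sufficiently accurate $\tilde f$ from Lemma~\ref{lem:pwa}. In the coordinates $(w,z,y)$, inequality \eqref{eq:mono} then persists with the rate $\lambda$, and the input cancels in the difference of two solutions. Thus, for every input:
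\begin{align}\label{eq:cert}
|\Phi(x(t))-\Phi(\tilde x(t))|_Q\le e^{-\lambda t}\,|\Phi(x(0))-\Phi(\tilde x(0))|_Q .
\end{align}
Since $\Phi$ and $\Phi^{-1}$ are globally Lipschitz, the switching affine system is incrementally stable. By \eqref{eq:mono}, its limit cycles differ from those of the smooth system by at most a constant times the supremum norm of the perturbation. This difference can be made smaller than $\varepsilon/6$. \hfill$\Box$
\end{proof}

\subsection{The Cases of 2D and 3D}
For the square wave, a single state can encode the phase.

\begin{theorem}\label{thm:three}
Let $u=q$, and let $\gamma$ be a cycle in $\R^n$.
\begin{enumerate}
\item[(a)] If $\gamma$ lies in an affine hyperplane, then it is a uniform limit of limit cycles of contractive systems with parallel switching boundaries.
\item[(b)] If the image of $\gamma$ under some linear map $\R^n\to\R^{n-1}$ is a simple cycle, then $\gamma$ is a uniform limit of limit cycles of incrementally stable systems. \hfill$\Box$
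\end{enumerate}
\end{theorem}

\begin{proof}
The function $H_\alpha q$ has modulus below $1$ and is strictly monotone on each half period. Once the time $(\ln2)/\alpha$ has passed since the last switching, it has the sign of $q$. It is thus injective outside a set of measure $(2\ln2)/\alpha$. Let $c$ be any cycle in $\R^{n-1}$ and $\varepsilon>0$. By Lemma~\ref{lem:follow} with $v=\varepsilon H_\alpha q$, a large $\alpha$ and a suitable $g$ make the periodic solution of:
\begin{align}\label{eq:short}
\dot w=\alpha(\varepsilon u-w),\qquad\dot y=g(w)-y
\end{align}
satisfy $|w|<\varepsilon$, with $y$ as close to $c$ as desired.

For (a), choose affine coordinates with $\gamma=(0,c)$, and replace $g$ by a close piecewise linear interpolant. Then \eqref{eq:short} is contractive with $Q=\diag(1,\nu^2I)$ for small $\nu$.

For (b), choose linear coordinates with $\gamma=(c_1,c)$ and $c$ simple. Before choosing $\alpha$ and $g$, take $\varphi$ from Lemma~\ref{lem:shear} with $\|\varphi\circ c-c_1\|_\infty<\varepsilon$. The state $x=(w+\varphi(y),y)$ then stays within $3\varepsilon$ of $\gamma$ if $y$ is close enough to $c$. The input vector is constant, and admissibility and \eqref{eq:cert} follow as in the proof of Theorem~\ref{thm:incr}, with the state $z$ deleted. \hfill$\Box$
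\end{proof}

\begin{remark}
Part (a) shows that the hyperplane assumption in Theorem~\ref{thm:rigid} is needed. It also shows that one auxiliary state, with target value zero, makes every cycle accessible to contractive synthesis. For $n=3$, part (b) includes all simple cycles that meet each half-plane bounded by a fixed axis exactly once, away from the axis. This is the geometry for which the partitions of \cite{HLS} are designed. \hfill$\Box$
\end{remark}

In the plane, the conclusion of Theorem~\ref{thm:global} cannot be strengthened in this way.

\begin{theorem}\label{thm:two}
A smooth simple cycle in $\R^2$ exists which is not a uniform limit of limit cycles of incrementally stable planar systems \eqref{eq:sys} with $u=q$. \hfill$\Box$
\end{theorem}

\begin{proof}
Let $\phi_t$ be the flow of an incrementally stable system for $u=1$. Let $l>0$, and let $d$ be a multiple of $B$. The translation by $-d$ is a limit of solution maps for short input pulses. The $j$-th iterate of $x\mapsto\phi_l(x)-d$ thus has a Lipschitz constant of at most $Ce^{-\lambda jl}$, so this map has at most one fixed point. Write $\Delta_x(t,l):=x(t+l)-x(t)$. It follows that no solution with $u=q$ satisfies:
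\begin{align}\label{eq:forbidden}
\Delta_x(t,l)=\Delta_x(t',l)\in\R B,\qquad x(t)\ne x(t'),
\end{align}
with $t,t',t+l,t'+l\in(0,\tau)$.

Now let $d,d^\perp$ be a positively oriented orthonormal basis, and let $t_1<t_1+l_0<t_2<t_2+l_0$. Near these four times, let $\gamma$ run through four disjoint segments with the velocities $d$, $d+d^\perp$, $2d$, and $2d+d^\perp$. Place them such that $\Delta_\gamma(t_1,l_0)=\Delta_\gamma(t_2,l_0)=d$. For a unit vector $e$, define:
\begin{align*}
Z_{\gamma,e}(t,t',l):=\big(\Delta_\gamma(t,l)-\Delta_\gamma(t',l),\ \det(e,\Delta_\gamma(t,l))\big)\in\R^3 .
\end{align*}
For $e=d$, this map vanishes at $(t_1,t_2,l_0)$. Its derivative there is $(a,a',h)\mapsto\big((a-a')d^\perp-hd,\ a+h\big)$, which is invertible. A nondegenerate zero thus exists for all $e$ in an open arc around $d$. The length of this arc is unchanged by rigid motions of the four segments and by increasing affine changes of time. Finitely many such copies, placed in disjoint discs and on disjoint subintervals of $(0,\tau)$, therefore cover all directions $e$. Since finitely many disjoint arcs do not separate the plane, the segments can be joined in their temporal order to a smooth simple cycle $\gamma$.

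Suppose that limit cycles $x_k$ of incrementally stable systems converge to $\gamma$. For large $k$ they are nonconstant, so $B_k\ne0$. Along a subsequence, $e_k=B_k/|B_k|$ converges to some $e$. The map $Z_{\gamma,e}$ has a nondegenerate zero, and $Z_{x_k,e_k}\to Z_{\gamma,e}$ uniformly. By the Brouwer degree, $Z_{x_k,e_k}$ has a nearby zero for large $k$. As the segments are disjoint, this zero satisfies \eqref{eq:forbidden}, which is a contradiction. \hfill$\Box$
\end{proof}

\section{Conclusion}
This paper has separated the cost of stability from the cost of its certificate. Under a square wave, a common quadratic Lyapunov function permits arbitrary accuracy for no smooth simple planar cycles other than harmonic ellipses. Global stability, in contrast, is compatible with arbitrary accuracy for every simple cycle in every dimension $n\ge2$, without extra states or a tracking controller. From dimension four on, the same holds for incremental stability and for finitely many consistent periodic experiments.

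Whether incremental stability can be achieved for every cycle in $\R^3$ has not been decided here, and only the square wave has been treated for $n\le3$. Furthermore, the constructions may require large gains and fine partitions, and their boundaries do not share a common center. Bounds on the number of regions and on the overshoot $C$ in terms of the accuracy are a subject for future work, as is the numerical fitting of the cascade \eqref{eq:cascade} and its shears to sampled data.

\end{document}
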